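# On what low-rank Data Shapley measures: an interpolation-threshold perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank kernel features make Data Shapley cheaper, but they also change the game. With $r$ features, every permutation of the $n$ training samples passes through a coalition of size $r$, where the test error peaks. We determine the effect of this peak under squared loss when $r$ is proportional to $n$. For a fixed ridge $\gamma$, we express each Shapley value, up to a vanishing error, as a one-dimensional integral of ridge fits. For small $\gamma$, its leading term is the centered squared leave-one-out residual times $-\log(1/\gamma)/n$, whatever the test labels are. For isotropic Gaussian features, this residual law persists down to $\gamma\approx\binom nr^{-2}$, and this threshold is sharp up to polynomial factors. Below it, the values become asymptotically independent of the residuals, and a sample receives a negative value with limiting probability $\frac2\pi\arcsin\sqrt{r/n}$, however accurate its label is.

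## 1 Introduction

Data Shapley values a training sample by its average marginal contribution to test performance (Ghorbani & Zou, 2019). LRFShap (Shin et al., 2026) evaluates these contributions by ridge regression on $r$ shared kernel features. Its stability theory uses a ridge proportional to the coalition size. Its experiments use a small constant ridge and ranks between 1% and 30% of $n$. Shin et al. observe that the constant ridge weakens agreement with the full-kernel values, and their bounds do not cover the ridgeless case.

A small constant ridge exposes the interpolation threshold. Coalitions of size near $r$ barely fit their labels and can have very large test error (Belkin et al., 2019; Hastie et al., 2022). The model trained on all $n$ samples is far from this threshold, but every permutation crosses it. One might expect the rise and fall of the error to cancel in the Shapley average. This leads to our question:

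> *What does low-rank Data Shapley measure, given that every permutation crosses the interpolation threshold?*

The rise and fall do not cancel. As the ridge decreases, they come to determine the values. Table 1 gives the answer.

| Ridge | Value of sample $i$ | Result |
|---|---|---|
| Fixed $\gamma>0$ | An explicit integral of weighted ridge fits | Proposition 3.1 |
| Fixed and small | $\frac{\log(1/\gamma)}{n}(\overline{e^2}-e_i^2)+O(1/n)$ | Corollary 3.1 |
| $n^4M^{-2}\le\gamma\to0$ | The same residual score, with a diverging factor | Proposition 3.2 |
| $0\le\gamma\le n^{-4}M^{-2}$ | Of order $M$, asymptotically independent of $e_i$ | Proposition 3.3 |

**Table 1.** Here $M=\binom nr$, and $e_i$ is the leave-one-out least-squares residual. The last two rows concern isotropic Gaussian features.

We make three contributions.

- We give an asymptotic formula for Data Shapley on the realized training set at proportional rank. It allows anisotropic non-Gaussian features and nonlinear labels.
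- We show that a small ridge reduces Data Shapley to a score obtained from one least-squares fit.
- We locate the ridge at which this reduction fails and find the limit law below it.

## 2 Preliminaries

**Notation.** Let $N=\{1,\dots,n\}$. For $S\subseteq N$, the matrix $X_S$ has rows $x_i\in\mathbb R^r$ and the vector $Y_S$ has entries $y_i\in\mathbb R$, for $i\in S$. We write $X=X_N$, and the subscript $-i$ stands for $N\setminus\{i\}$. Throughout, $r/n\to\alpha\in(0,1)$ and $M=\binom nr$. Constants $c,C>0$ do not depend on $n$.

**The low-rank game.** The features are $x_i/\sqrt r$, so the kernel matrix is $L=XX^\top/r$. With ridge $\gamma>0$ and $\lambda:=r\gamma$, the LRFShap predictor is $x\mapsto x^\top w_S$, where
$$R_S=(X_S^\top X_S+\lambda I)^{-1},\qquad w_S=R_SX_S^\top Y_S .$$
We set $w_\varnothing=0$, and $w_S=X_S^\dagger Y_S$ when $\gamma=0$. The utility is $U(S)=-\mathbb E_{x,y'}(y'-x^\top w_S)^2$. The test input $x$ has the law of the training inputs, and the test label $y'$ has a bounded second moment. Put $b=\mathbb E[y'x]$.

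**Data Shapley.** Let $S$ contain each element of $N\setminus\{i\}$ independently with probability $t$, and let $\langle\cdot\rangle$ denote the average over $S$. By the formula of Owen (1972),
$$\phi_i=\int_0^1\big\langle U(S\cup\{i\})-U(S)\big\rangle\,dt. \tag{1}$$
The mean value is $\bar\phi=(U(N)-U(\varnothing))/n$. We compare $\phi_i$ with
$$e_i=y_i-x_i^\top X_{-i}^\dagger Y_{-i},\qquad \overline{e^2}=\frac1n\sum_j e_j^2 .$$

**Data models.** In the *general model*, the pairs $(x_i,y_i)$ are i.i.d. and $x_i=\Sigma^{1/2}z_i$ with $cI\preceq\Sigma\preceq CI$. The coordinates of $z_i$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Each moment of $y_i$ is bounded uniformly in $n$, and its dependence on $x_i$ is arbitrary.

The *Gaussian model* is the special case $x_i\sim\mathcal N(0,I)$ and $y_i=\theta^\top x_i+\epsilon_i$, with $b=\theta$ and $\|\theta\|\le C$. The noise is independent of the inputs and has a fixed law with mean zero and variance one. It need not be Gaussian, so it may vanish on most samples and corrupt the rest.

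## 3 Low-Rank Data Shapley at Proportional Rank

### 3.1 Fixed ridge

For the random coalition in (1), define the deterministic quantities
$$\ell_t=\mathbb E\operatorname{tr}(\Sigma R_S),\qquad q_t=\mathbb E\operatorname{tr}(\Sigma R_S\Sigma R_S),\qquad \nu_t=1+(1-t)\ell_t,\qquad \omega_t=t/\nu_t .$$
We replace the coalition by a single fit in which all samples other than $i$ have weight $\omega_t$:
$$R_{t,i}=(\omega_tX_{-i}^\top X_{-i}+\lambda I)^{-1},\qquad w_{t,i}=\omega_tR_{t,i}X_{-i}^\top Y_{-i},$$
$$e_i(t)=y_i-x_i^\top w_{t,i},\qquad g_i(t)=x_i^\top R_{t,i}\Big(b-\Sigma w_{t,i}+\frac{(1-t)\lambda q_t}{\nu_t}\,w_{t,i}\Big).$$

**Proposition 3.1 (Integral formula).** *In the general model, fix $\gamma>0$ and let*
$$\psi_i=\int_0^1\Big[\frac{2e_i(t)g_i(t)}{1+\ell_t}-\frac{q_t\,e_i(t)^2}{(1+\ell_t)^2}\Big]dt,\qquad \bar\psi=\frac1n\sum_j\psi_j .$$
*Then, in $L^p$ for every finite $p$,*
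$$\boxed{\,n(\phi_i-\bar\phi)=n(\psi_i-\bar\psi)+O(n^{-1/4}).\,}$$

The proof shows that one sampled coalition estimates $\ell_t$ and $nq_t$ consistently. By the Sherman–Morrison formula, the integrands for all $i$ then cost $O(nr^2)$ operations per value of $t$.

The weight on $e_i(t)^2$ is asymptotically an exact derivative:
$$\frac{nq_t}{(1+\ell_t)^2}=-\frac{d}{dt}\log(1+\ell_t)+o(1).$$
The quantity $\ell_t$ falls from order $1/\gamma$ to order one as $t$ crosses $\alpha$. The threshold therefore carries total weight about $\log(1/\gamma)$, for every $\Sigma$.

**Corollary 3.1 (Residual law).** *In the general model, there is a constant $C$ such that, for every fixed $\gamma\in(0,1]$ and $u>0$,*
$$\boxed{\,\limsup_{n\to\infty}\ \mathbb P\Big(\big|n\phi_i-\log(1/\gamma)\,(\overline{e^2}-e_i^2)\big|>u\Big)\le\frac Cu .\,}$$

See Appendices C.1 and C.2 for the proofs.

### 3.2 Vanishing ridge

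The preceding results take $n\to\infty$ before $\gamma\to0$. If $\gamma$ decreases quickly with $n$, utilities near the threshold no longer concentrate, and a different argument is needed. In the Gaussian model, define
$$V_k=\mathbb E\|R_SX_S^\top\|_F^2\quad(|S|=k),\qquad \Lambda=\sum_{k=1}^{n-1}\frac{V_k}{k}.$$
Here $V_k$ is the variance part of the test error, so $\Lambda$ is the area under the variance curve on a logarithmic sample-size axis. Lemma B.2 shows that $\Lambda=\log(1/\gamma)+O(1)$ for $n^{-2}\le\gamma\le1$.

**Proposition 3.2 (Persistence of the residual law).** *In the Gaussian model, suppose that $\gamma\to0$ and $\gamma\ge n^4M^{-2}$. Then*
$$\boxed{\,\frac{n\phi_i}{\Lambda}-\Big(\frac1{1-\alpha}-e_i^2\Big)\longrightarrow0\quad\text{in probability.}\,}$$

Below this range, a few nearly singular coalitions of size $r$ determine the values.

**Proposition 3.3 (Collapse below the threshold).** *In the Gaussian model, suppose that $0\le\gamma\le n^{-4}M^{-2}$. Condition on the noise, and choose indices $i\ne i'$, which may depend on it. For almost every noise sequence,*
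$$\boxed{\,\frac{\phi_i}{M}\ \Longrightarrow\ \frac{\alpha(1-\alpha)}{G_0^2}-\frac{\alpha^2}{G_1^2},\,}$$
*where $G_0,G_1$ are independent standard normal variables. Moreover,*
$$\mathbb P(\phi_i<0)\to\frac2\pi\arcsin\sqrt\alpha,\qquad \mathbb P(\phi_i<\phi_{i'})\to\frac12 .$$
*The pairs $(\phi_i,\phi_{i'})/M$ and $(e_i,e_{i'})$ are asymptotically independent: bounded Lipschitz functions of the two have vanishing covariance.*

In particular, the most corrupted sample outranks the cleanest one with probability tending to one half. See Appendices C.3 and C.4 for the proofs.

## 4 Consequences and Q&A

**Q. Which samples does a small ridge penalize?**

**A. Those that the retained features predict poorly.**

The leading term of Corollary 3.1 does not involve the test labels. It treats a wrong label and a correct label explained by discarded features alike if their residuals are equal.

**Q. Without a ridge, does a small kernel error preserve the values?**

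**A. No, even if the error is exponentially small.**

In the Gaussian model, give each sample a private feature direction, so that the full kernel is $K=L+M^{-1}I$ and the test–train block is unchanged. Then $L$ is a best rank-$r$ approximation of $K$ in spectral norm, with error $1/M$. The ridgeless game for $K$ is the game for $L$ with $\gamma=1/M$, so it obeys Proposition 3.2. The ridgeless game for $L$ obeys Proposition 3.3. After normalization, the two values of a sample are asymptotically independent.

**Q. How long must ridgeless gradient flow run before its Shapley values approach their limit?**

**A. For a time of order at least $\binom nr^2$.**

At time $t$, the flow of Shin et al. gives the weights $(I-e^{-X_S^\top X_S/\lambda})X_S^\dagger Y_S$ with $\lambda=r|S|/(2t)$. Since $1-e^{-x}\le2x/(1+x)$, its expected excess error in the Gaussian model is at most $\|\theta\|^2+4V_{|S|}$. By Lemma B.2(a), this is at most $C(1+\sqrt t)$. The Shapley values are thus $o_P(M)$ whenever $t=o(M^2)$, whereas their limits have order $M$.

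## 5 Conclusion

At proportional rank and small ridge, the interpolation threshold governs low-rank Data Shapley. It first turns the values into a residual score. In the Gaussian model, averaging over coalitions preserves that score until the ridge is about $\binom nr^{-2}$, after which the values no longer reflect label quality.

**Limitations and future work.** The results concern exact Shapley values under population squared loss. They do not cover accuracy utilities or truncated Monte Carlo, and we report no experiments. We model the features as independent across samples with a well-conditioned covariance, which idealizes empirical eigenfeatures. Since $\log(1/\gamma)$ grows slowly, the remainder in Corollary 3.1 may matter at moderate ridges. Propositions 3.2 and 3.3 are proved only for isotropic Gaussian features, and they leave a polynomial window unresolved.

## A Related work

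**Analytic descriptions of Data Shapley.** Kwon et al. (2021) showed that the distributional Shapley value for least squares decreases with the squared true error $\epsilon_i^2$. That value averages over the other training samples, and their Gaussian formula discards coalitions smaller than $r+3$. We keep those coalitions and study the realized training set. The relevant residual is then $e_i$, which differs from $\epsilon_i$ by order one.

Liu et al. (2026) express the fixed-dimension limit of Data Shapley as an integral of influence functions. Setting $\ell_t=q_t=0$ in Proposition 3.1 recovers the form of their formula, so the term that dominates here is absent from their limit. Tamine et al. (2026) obtain a first-order signal multiplied by a harmonic number. Our logarithm has a different origin and multiplies a second-order term.

**Averages over subsamples.** The equivalence between subsample averaging and additional ridge regularization is known (LeJeune et al., 2020; Patil & Du, 2023). Our derivation of it follows the cavity idea of Malzahn & Opper (2003). Lemma B.1 uses the classical decompositions of Hoeffding (1948) and Efron & Stein (1981). Kwon & Zou (2022) applied U-statistics to marginal contributions.

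**Nearly singular coalitions.** Shmalo (2026) showed that the least singular value over all square row submatrices of a Gaussian matrix is $M^{-1+o(1)}$, which matches our threshold. The Poisson step in Appendix C.4 resembles the local level statistics of Bauke & Mertens (2004). Its use of independent displacements goes back to Dobrushin (1956).

## B Auxiliary estimates

For a function $f$ of $k$-element coalitions with $1\le k<n$, let $\bar f(A)$ be its average over the $k$-subsets of $A$. Put $J_if=\bar f(N)-\bar f(N\setminus\{i\})$. This is $k/n$ times the difference between the averages over coalitions with and without $i$. Writing $U_k$ for the utility at size $k$ and grouping the Shapley sum by size gives
$$\phi_i=\bar\phi+\sum_{k=1}^{n-1}\frac1kJ_iU_k. \tag{2}$$

Suppose $f$ is a symmetric square-integrable function of $k$ i.i.d. samples. Let $\sigma_d^2$ be the variance of its Hoeffding component of order $d$. Let $c_f(m)$ be the variance of its conditional expectation given $m$ samples, and let $u_f(n')$ be the variance of $\bar f$ on $n'$ samples. Then
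$$c_f(m)=\sum_{d\ge1}\sigma_d^2\frac{\binom md}{\binom kd},\qquad u_f(n')=\sum_{d\ge1}\sigma_d^2\frac{\binom kd}{\binom{n'}d}=\mathbb E\,c_f(|S\cap S'|), \tag{3}$$
where $S,S'$ are independent uniform $k$-subsets of the $n'$ samples.

**Lemma B.1 (Deleting one sample).** *For $k\le n'<n$,*
$$\mathbb E(J_if)^2=u_f(n-1)-u_f(n)\le\frac{u_f(n')-u_f(n)}{n-n'}.$$
*In particular, $\mathbb E(J_if)^2\le\operatorname{Var}(f)/(n-k)$. For standard Gaussian samples and smooth $f$, we also have $\mathbb E(J_if)^2\le\frac{k}{n(n-1)}\mathbb E\|\nabla f\|^2$.*

*Proof.* The equality holds because $\bar f(N)$ is the mean of the exchangeable variables $\bar f(N\setminus\{j\})$. The inequality holds because $1/\binom{n'}d$ is convex in $n'$. Finally,
$$u_f(n-1)-u_f(n)=\sum_d\frac dn\,\sigma_d^2\,\frac{\binom kd}{\binom{n-1}d}\le\frac{k}{n(n-1)}\sum_dd\sigma_d^2 .$$
The last sum equals the sum, over the $k$ samples, of the expected variance of $f$ in that sample. Apply the Gaussian Poincaré inequality to each. ∎

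The rest of this appendix uses the Gaussian model. For $|S|=k$, put $p=\min(k,r)$ and $j=|k-r|$. Let $W$ be the $p\times p$ Gram matrix of $X_S$, and let $s^2$ be its least eigenvalue. We use
$$\mathbb P(s\le u)\le\Big(\frac{\mathrm e\sqrt{p+j}\,u}{j+1}\Big)^{j+1} \tag{4}$$
(Halko et al., 2011, Proposition A.3; for $p=1$ it is a chi-squared tail bound). For $j\ge4$ we also use
$$\mathbb E\operatorname{tr}W^{-1}=\frac p{j-1},\qquad \mathbb E\operatorname{tr}W^{-2}=\frac{p(p+j-1)}{j(j-1)(j-3)} \tag{5}$$
(von Rosen, 1988). Write $\Psi=R_SX_S^\top$, $H=\Psi^\top\Psi$ and $T_k=\operatorname{tr}(W+\lambda I)^{-1}$. Then $\operatorname{tr}H\le T_k$.

**Lemma B.2 (Size of the peak).**

(a) *For $k\neq r$, $\mathbb ET_k^2\le1/\gamma$. Also $\mathbb ET_r^2\le(1+\Lambda)/\gamma$, and $V_k\le C\gamma^{-1/2}$ for all $k$.*

(b) *We have $1+\Lambda\ge cn^{-3/2}\gamma^{-1/2}$, and $\Lambda=\log(1/\gamma)+O(1)$ for $n^{-2}\le\gamma\le1$. Moreover, $\Lambda\to\infty$ whenever $\gamma\to0$.*

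(c) *If $\lambda\ge4^{-n}$, then $\mathbb E\big(\mathbb E[T_r\mid x_1,\dots,x_{r-1}]\big)^2\le n^C/\gamma$ for $S=\{1,\dots,r\}$.*

*Proof.* (a) Gaussian integration by parts applied to $\operatorname{tr}W(W+\lambda I)^{-1}=p-\lambda T_k$ gives
$$p+V_k=(j+\lambda)\,\mathbb ET_k+\lambda\,\mathbb ET_k^2 . \tag{6}$$
Use $V_k\le\mathbb ET_k$ when $j\ge1$, and $V_r\le r\Lambda$ when $j=0$. This proves both second-moment bounds, and the bound on $V_k$ for $k\ne r$. By interlacing, $T_r\le T_{r-1}+(s^2+\lambda)^{-1}$. By (4), the last term has mean at most $C\sqrt{r/\lambda}$.

(b) For $k=r$, the value $s$ is at most the distance from one row to the span of the others, which is half-normal. For $\lambda\le1$, (6) therefore gives
$$r+V_r\ge\frac{\mathbb P(s^2\le\lambda)}{4\lambda}\ge c\lambda^{-1/2}.$$
This proves the first claim, which is trivial for $\lambda>1$.

Next let $j_0=4\lceil r\sqrt\gamma\rceil$. By (a), sizes with $j\le j_0$ contribute $O(1)$ to $\Lambda$. For the other sizes, combine (5) with
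$$a^{-1}-2\lambda a^{-2}\le a(a+\lambda)^{-2}\le a^{-1}.$$
They contribute $2\log(r/j_0)+O(1+\lambda n/j_0^2)=\log(1/\gamma)+O(1)$. The last claim follows because $\Lambda$ decreases in $\gamma$.

(c) Let $X_1$ hold the first $r-1$ rows, and put $v=(-(X_1X_1^\top+\lambda I)^{-1}X_1x_r,\,1)$. Block inversion gives
$$T_r-T_{r-1}=\frac{\|v\|^2}{\|X_S^\top v\|^2+\lambda\|v\|^2}\le\frac{\|v\|^2}{G^2+\lambda\|v\|^2},$$
where $G$ is the component of $x_r$ normal to the rows of $X_1$. This is a standard normal variable independent of $(X_1,v)$. Averaging over $G$ gives at most $2\|v\|/\sqrt\lambda$, and $\mathbb E[\|v\|^2\mid X_1]\le1+T_{r-1}$. The required moment is thus at most $2/\gamma+8(1+\mathbb ET_{r-1})/\lambda$. By (4) with $j=1$, we have $\mathbb ET_{r-1}\le r\,\mathbb E(s^2+\lambda)^{-1}\le n^C$. ∎

The next lemma is the main estimate. Its error is relative to $V_k^2$, even when $V_k$ is exponentially large.

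**Lemma B.3 (Overlapping coalitions).** *Let the noise be Gaussian, and put $Q=\epsilon_S^\top H\epsilon_S$. Fix $\beta<1$. Uniformly over $\lambda\ge4^{-n}$, $k\le n$ and $1\le m\le\min(\beta r,k-1)$,*
$$c_Q(m)\le2\Big(1+\frac{k-m}kV_k\Big)^2\frac{mr}{(r-m)^3}+o\Big(\frac{(1+V_k)^2}n\Big).$$

*Proof.* Split $X_S$ into its first $m$ rows $X_1$ and the remaining rows $X_2$, and partition $H$ accordingly. Put $v=\mathbb E[\operatorname{tr}H_{22}\mid X_1]$ and $\tilde v=\mathbb E[\operatorname{tr}H\mid X_1]$. Then $\mathbb Ev=\frac{k-m}kV_k$ and
$$c_Q(m)=2\,\mathbb E\big\|\mathbb E[H_{11}\mid X_1]\big\|_F^2+\operatorname{Var}\tilde v .$$

Condition on $X_1$. By rotation invariance, we may take $X_1=[\operatorname{diag}(\sqrt{a_l}),0]$. Write $R=R_S$. Changing the signs of columns of $X_2$ shows that $\mathbb E[H_{11}\mid X_1]$ is diagonal, with entries $h_l=a_l\,\mathbb E(R^2)_{ll}$.

Let $F=I-X_2RX_2^\top$, and let a dot denote $\partial/\partial\lambda$. Then $\dot F=H_{22}$. Let $g$ be column $l$ of $X_2$, and define $F_l$ like $F$ with feature $l$ deleted. The matrix $F_l$ depends on neither $g$ nor $a_l$, and it satisfies $0\preceq F_l\preceq I$ and $\dot F_l\succeq0$. Schur complements give
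$$\varrho:=R_{ll}=\frac1{d_l+g^\top F_lg},\qquad F=F_l-\varrho F_lgg^\top F_l,\qquad (R^2)_{ll}=-\dot\varrho=\varrho^2(1+g^\top\dot F_lg),$$
where $d_l=a_l+\lambda$. With $v_l=\mathbb E\operatorname{tr}\dot F_l$, it follows that $\mathbb E(R^2)_{ll}\le(1+v_l)/d_l^2$. Differentiation yields
$$\begin{aligned}
\operatorname{tr}\dot F&=\operatorname{tr}\dot F_l-\dot\varrho\,g^\top F_l^2g-2\varrho\,g^\top F_l\dot F_lg,\\
\partial_{a_l}\operatorname{tr}\dot F&=2\varrho\dot\varrho\,g^\top F_l^2g+2\varrho^2g^\top F_l\dot F_lg,\\
\partial_{a_l}\operatorname{tr}H&=-(R^2)_{ll}+2\lambda(R^3)_{ll}.
\end{aligned}$$
The mean over $g$ of $|g^\top F_l\dot F_lg|$ is at most the nuclear norm of $F_l\dot F_l$, hence at most $\operatorname{tr}\dot F_l$. Also $\dot\varrho\le0$, $\varrho\,g^\top F_l^2g\le1$ and $\lambda R^3\preceq R^2$. The three identities therefore give
$$v\ge\Big(1-\frac2{d_l}\Big)v_l,\qquad |\partial_{a_l}v|\le\frac{4(1+v_l)}{d_l^2},\qquad |\partial_{a_l}\tilde v|\le\frac{1+v_l}{d_l^2}.$$

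As a function of $X_1$, the variable $v$ has squared gradient $\sum_l4a_l(\partial_{a_l}v)^2$, and likewise for $\tilde v$. On the event $\min_la_l\ge c_0n$, we obtain
$$h_l\le\big(1+O(1/n)\big)\frac{1+v}{a_l},\qquad \|\nabla v\|^2+\|\nabla\tilde v\|^2\le\frac{C(1+v)^2}{n^2}.$$
Off this event, $v_l\le n/\lambda$ and $\lambda\ge4^{-n}$ bound $\sum_lh_l^2$ and both squared gradients by $C_1^n$. By (4), we can choose $c_0$ so that this happens with probability at most $(2C_1)^{-n}$.

The Poincaré inequality now gives $\operatorname{Var}v+\operatorname{Var}\tilde v\le Cn^{-2}(1+\mathbb Ev)^2$. Since $\sum_la_l^{-2}\le C/n$ on the good event,
$$\mathbb E\sum_lh_l^2\le(1+\mathbb Ev)^2\Big(\mathbb E\sum_la_l^{-2}+o(1/n)\Big).$$
Equation (5) completes the proof. ∎

## C Theoretical analysis

### C.1 Proof of Proposition 3.1

Here $O(\cdot)$ denotes a bound in every $L^p$, uniform in $t$, with constants that may depend on $\gamma$. Put $h_S=R_S(b-\Sigma w_S)$. We have $\|R_S\|\le1/\lambda$, $\|w_S\|=O(1)$, $\|h_S\|=O(1/n)$ and $\|X\|=O(\sqrt n)$.

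**Adding one sample.** For $j\notin S$, write
$$\ell=x_j^\top R_Sx_j,\qquad q=x_j^\top R_S\Sigma R_Sx_j,\qquad d_j=y_j-x_j^\top w_S.$$
The Sherman–Morrison formula gives
$$R_{S\cup j}=R_S-\frac{R_Sx_jx_j^\top R_S}{1+\ell},\qquad w_{S\cup j}=w_S+\frac{d_jR_Sx_j}{1+\ell}, \tag{7}$$
$$U(S\cup j)-U(S)=\frac{2d_j\,x_j^\top h_S}{1+\ell}-\frac{q\,d_j^2}{(1+\ell)^2}.$$
Changing one sample or its membership changes $R_S$ by a matrix of rank at most two and norm at most $1/\lambda$. The bounded-difference inequality for the traces and the Hanson–Wright inequality for $x_j$ therefore give
$$\ell=\ell_t+O(n^{-1/2}),\qquad q=q_t+O(n^{-3/2}).$$
This applies to $j=i$, and to any other $j$ with $S\setminus j$ in place of $S$. By (1),
$$\phi_i=\int_0^1\Big[\frac{2\langle d_i\,x_i^\top h_S\rangle}{1+\ell_t}-\frac{q_t\langle d_i^2\rangle}{(1+\ell_t)^2}\Big]dt+O(n^{-3/2}). \tag{8}$$

**Fluctuations over coalitions.** With covariances taken over $S$,
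$$\begin{aligned}
\langle d_i\,x_i^\top h_S\rangle&=\langle d_i\rangle\,x_i^\top\langle h_S\rangle-x_i^\top\operatorname{Cov}(w_S,h_S)\,x_i,\\
\langle d_i^2\rangle&=\langle d_i\rangle^2+x_i^\top\operatorname{Cov}(w_S)\,x_i .
\end{aligned}$$
By (7), $w_{S\cup j}-w_{S\setminus j}=c_jR_Sx_j$ with $|c_j|\le|y_j-x_j^\top w_{S\setminus j}|=O(1)$. The Efron–Stein inequality, applied in each direction, gives
$$\|\operatorname{Cov}(w_S)\|\le\big\langle\max_jc_j^2\big\rangle\,\|X\|^2/\lambda^2=O(n^{-1/2}).$$
For any vector $f_S$, we have $\|\operatorname{Cov}(w_S,f_S)\|_F^2\le\|\operatorname{Cov}(w_S)\|\,\langle\|f_S\|^2\rangle$. Take $f_S=w_S$ and $f_S=nh_S$. Both covariance matrices are independent of $x_i$, so their quadratic forms in $x_i$ equal their traces up to $O(n^{-1/4})$.

By (7), deleting one further sample changes $w_S$ and $nh_S$ by $O(n^{-1/2})$. The traces for two different indices $i$ thus agree up to $O(n^{-1/2})$, and they cancel after centering.

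**Means over coalitions.** For $j\ne i$, let $D_j=\langle y_j-x_j^\top w_S\rangle$ and $A_j=\langle x_j^\top h_S\rangle$. Superscripts $+$ and $-$ denote these averages with $j$ forced into or out of $S$. Equation (7) gives
$$D_j^-=(1+\ell_t)D_j^++O(n^{-1/2}),\qquad A_j^-=(1+\ell_t)A_j^++q_tD_j^++O(n^{-3/2}).$$
Since $D_j=tD_j^++(1-t)D_j^-$, and likewise for $A_j$,
$$tD_j^+=\omega_tD_j+O(n^{-1/2}),\qquad tA_j^+=\omega_tA_j-\frac{(1-t)q_t}{\nu_t}\,tD_j^++O(n^{-3/2}).$$
Averaging the linear equations that define $w_S$ and $h_S$ gives
$$\sum_{j\ne i}tD_j^+x_j=\lambda\langle w_S\rangle,\qquad \sum_{j\ne i}tA_j^+x_j+\lambda\langle h_S\rangle=b-\Sigma\langle w_S\rangle .$$
Substitute the preceding relations and use $\|R_{t,i}X_{-i}^\top\|=O(n^{-1/2})$. We obtain $\langle w_S\rangle=w_{t,i}+O(n^{-1/2})$ and
$$\langle h_S\rangle=R_{t,i}\Big(b-\Sigma w_{t,i}+\frac{(1-t)\lambda q_t}{\nu_t}w_{t,i}\Big)+O(n^{-3/2}).$$
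The errors are independent of $x_i$. Hence $\langle d_i\rangle=e_i(t)+O(n^{-1/2})$ and $x_i^\top\langle h_S\rangle=g_i(t)+O(n^{-3/2})$. Inserting these in (8) and centering proves the claim. ∎

### C.2 Proof of Corollary 3.1

Constants now do not depend on $\gamma$, although the $o(1)$ terms may. Differentiating the Bernoulli average and using (7) gives
$$\ell_t'=-(n-1)\,\mathbb E\frac q{1+\ell}=-\frac{nq_t}{1+\ell_t}+o(1),$$
uniformly in $t$.

For a small constant $c$, the event $\mathcal E_i=\{X_{-i}^\top X_{-i}\succeq cnI\}$ has probability at least $1-e^{-cn}$ (Rudelson & Vershynin, 2009, Theorem 1.1). Thus $\ell_1\le C+o(1)$, whereas $\ell_0=\operatorname{tr}\Sigma/\lambda\asymp1/\gamma$. For large $n$, it follows that
$$\int_0^1\frac{nq_t}{1+\ell_t}\,dt\le\frac C\gamma,\qquad \int_0^1\frac{nq_t}{(1+\ell_t)^2}\,dt=\log\frac1\gamma+O(1). \tag{9}$$

The matrix $R_S$ has eigenvalue $1/\lambda$ with multiplicity at least $r-|S|$. Hence $\ell_t\ge c/\gamma$ for $t\le\alpha/2$, and so $t+\gamma(1+\ell_t)\ge c$ for every $t$. On $\mathcal E_i$, this gives
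$$\|R_{t,i}\|\le\frac C{n(\omega_t+\gamma)}\le\frac{C(1+\ell_t)}n .$$
The least-squares fit $\hat w=X_{-i}^\dagger Y_{-i}$ satisfies $\hat w-w_{t,i}=\lambda R_{t,i}\hat w$ and $\|w_{t,i}\|\le\|\hat w\|\le C\|Y_{-i}\|/\sqrt n$. Also $(1-t)/\nu_t\le1/(1+\ell_t)$. In $L^2$ on $\mathcal E_i$, the residuals $e_i$ and $e_i(t)$ are therefore bounded, and
$$e_i(t)-e_i=O\big(\gamma(1+\ell_t)\big),\qquad \frac{ng_i(t)}{1+\ell_t}=O\Big(1+\frac{\gamma nq_t}{1+\ell_t}\Big).$$
With (9), these bounds give $\mathbb E\big[|n\psi_i+\log(1/\gamma)e_i^2|;\mathcal E_i\big]\le C$.

The event $\bigcap_j\mathcal E_j$ has probability tending to one, and $n\bar\phi$ is bounded in $L^1$ on it. Proposition 3.1 and Markov's inequality finish the proof. ∎

### C.3 Proof of Proposition 3.2

Let $P$ project onto the column space of $X$, let $P^\perp=I-P$, and put $\zeta_i=(P^\perp\epsilon)_i^2-P^\perp_{ii}$. We have $e_i=(P^\perp\epsilon)_i/P^\perp_{ii}$, and $P^\perp_{ii}\sim\operatorname{Beta}(\frac{n-r}2,\frac r2)$ tends to $1-\alpha$. It suffices to prove
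$$\big\|n\phi_i+\Lambda(1-\alpha)^{-2}\zeta_i\big\|_{L^2}=o(\Lambda). \tag{10}$$

Given $X$, the expression in (10) has the form $a_0+a^\top\epsilon+\epsilon^\top D\epsilon-\operatorname{tr}D$ with $D$ symmetric. Its second moment is at most $C(a_0^2+\|a\|^2+2\|D\|_F^2)$, with equality and $C=1$ for Gaussian noise. We may thus assume Gaussian noise.

Up to a constant, $-U(S)$ equals $\mathcal L(S)=\|\Delta\|^2$, where
$$\Delta=w_S-\theta=\Psi\epsilon_S-\lambda R_S\theta.$$
Fix a small $\delta>0$. Only constants with subscript $\delta$ depend on it.

**Sizes with $|k-r|>\delta r$.** Differentiating the normal equations gives
$$d\Delta=R_S\,dX_S^\top(Y_S-X_Sw_S)+\Psi(d\epsilon_S-dX_S\,\Delta).$$
We have $\|\Psi\|\le1/s$ and $\|R_S\|\,\|Y_S-X_Sw_S\|\le\|Y_S\|/s^2$. For $k<r$, the second bound follows from $Y_S-X_Sw_S=\lambda(W+\lambda I)^{-1}Y_S$.

By (4), every fixed moment of $\sqrt n/s$ is bounded by a constant depending on $\delta$. Hence $\mathbb E\|\nabla\mathcal L\|^2\le C_\delta/n$, and Lemma B.1 gives $\|nJ_iU_k\|_{L^2}\le C_\delta\sqrt{k/n}$. By (2), these sizes and $\bar\phi$ contribute at most $C_\delta$ to $n\phi_i$ in $L^2$. By (5), they also contribute at most $C_\delta$ to $\Lambda$.

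**Signal terms for $|k-r|\le\delta r$.** Write $V=V_k$ and
$$\mathcal L=\|\lambda R_S\theta\|^2-2\lambda\theta^\top R_S\Psi\epsilon_S+Q .$$
The first term has gradient norm at most $4\|\theta\|\|X_SR_S\theta\|$. Given $X_S$, the second has mean zero and variance at most $4\|X_SR_S\theta\|^2$. By rotation invariance, $\mathbb E\|X_SR_S\theta\|^2=\|\theta\|^2V/r$.

Thus $\operatorname{Var}(\mathcal L-Q)\le CV/n$, and Lemma B.1 gives $\|nJ_i(\mathcal L-Q)\|_{L^2}\le C\sqrt V$. By Cauchy–Schwarz, these terms contribute at most $C\sqrt\Lambda$ in total.

**The second moment of $J_iQ$.** For $k\ne r$, let $f=Q$. For $k=r$, let $f$ be $Q$ without its Hoeffding component of order $r$. In both cases, $c_f(m)=c_Q(m)$ for $m<k$.

Moreover, $\operatorname{Var}f\le n^C/\gamma$. For $k\neq r$, this follows from $\mathbb EQ^2\le3\,\mathbb ET_k^2$ and Lemma B.2(a). For $k=r$, it follows from $\operatorname{Var}f\le r\,c_Q(r-1)$, the bound $Q\le\|\epsilon_S\|^2T_r$, and Lemma B.2(c). By (3), the removed component adds at most
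$$C\,\mathbb EQ^2/M\le C\Lambda/(\gamma M)$$
to each of $u_Q(n)$ and $\mathbb E(J_iQ)^2$.

Take $n'=n-\lfloor\sqrt\delta\,n\rfloor$. Except with probability $e^{-c_\delta n}$, the hypergeometric overlap in (3) is $r^2/n'+O(\delta r)$. For small $\delta$, this is at most $\frac{1+\alpha}2r$. Lemma B.3 and $V\le\delta V^2+1/\delta$ then give
$$u_f(n')\le\frac{2V^2}{n'-r}+\frac{C\delta V^2+C_\delta}n+\frac{e^{-c_\delta n}}\gamma .$$

For a lower bound at $n$, pad $\Psi$ with zero columns outside $S$, and let $\bar H$ be the average of $\Psi^\top\Psi$ over all $k$-subsets. Since $\|R_SX_S^\top X_S\|\le1$,
$$\mathbb E\|\Psi P\|_F^2\le\mathbb E\operatorname{tr}(X^\top X)^{-1}\le C. \tag{11}$$
It follows that
$$u_Q(n)\ge2\,\mathbb E\|\bar H\|_F^2\ge\frac{2\big(\mathbb E\operatorname{tr}(\bar HP^\perp)\big)^2}{n-r}\ge\frac{2V^2-CV}{n-r}.$$
Applying Lemma B.1 to $f$ and restoring the removed component gives
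$$n^2\,\mathbb E(J_iQ)^2\le\frac{2V^2}{(1-\alpha)^2}+C\sqrt\delta\,V^2+C_\delta+n^2\eta_k, \tag{12}$$
where
$$\eta_k=\frac{e^{-c_\delta n}}\gamma+\mathbf 1_{k=r}\frac{C\Lambda}{\gamma M}.$$

**The correlation with the residual.** For each $l$, the quantity $\mathbb E[Q\zeta_l]$ is twice the expected squared norm of column $l$ of $\Psi P^\perp$. By (11), these quantities sum to $2V+O(1+\sqrt V)$ over $l\in S$ and to $O(1)$ over $l\notin S$. Exchangeability gives
$$n\,\mathbb E[\zeta_i\,J_iQ]=2V+O(1+\sqrt V).$$
Also $\mathbb E\zeta_i^2\to2(1-\alpha)^2$. Expanding the following square and using (12), the leading terms cancel:
$$\mathbb E\Big(nJ_iQ-\frac{V\zeta_i}{(1-\alpha)^2}\Big)^2\le C\sqrt\delta\,V^2+C_\delta+n^2\eta_k .$$

Take square roots and sum with weights $1/k$. The bounds $\Lambda\ge cn^{-3/2}\gamma^{-1/2}$ and $\gamma\ge n^4M^{-2}$ give $\Lambda\gamma M\to\infty$ and $\sum_k\sqrt{\eta_k}=o(\Lambda)$. The left side of (10) is therefore at most $C\delta^{1/4}\Lambda+C_\delta+o(\Lambda)$. Let $n\to\infty$ and then $\delta\to0$. ∎

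### C.4 Proof of Proposition 3.3

Fix a noise sequence with $\|\epsilon\|^2/n\to1$ and $\sum_l\epsilon_l^4=O(n)$. Both hold almost surely. For $|S|=r$, put
$$\xi_S=X_S^{-1}\epsilon_S,\qquad \kappa=M\sqrt{2r/\pi},\qquad \tau_S=\kappa/\|\xi_S\|\in(0,\infty].$$
Let $\Pi$ be the point process of the finite $\tau_S$, marked by $(\mathbf 1_{i\in S},\mathbf 1_{i'\in S})$. We first show that $\Pi$ converges to a unit-rate Poisson process on $[0,\infty)$ with independent Bernoulli($\alpha$) marks.

Let $B$ be a finite union of marked intervals within $[0,u]$. Let $\mu$ be its intensity under the claimed limit, and put $Z=\Pi(B)$.

**One coalition.** By rotation invariance, $\xi_S$ has a uniform direction independent of its norm. Its norm has the law of $\|\epsilon_S\|/|G|$ for a standard normal $G$. Thus $\tau_S$ has density
$$\frac{\|\epsilon_S\|}{M\sqrt r}\exp\Big(-\frac{\tau^2\|\epsilon_S\|^2}{2\kappa^2}\Big).$$
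For a uniform $S$, the ratio $\|\epsilon_S\|^2/r$ tends to one in $L^2$. Hence $\mathbb EZ\to\mu$, and the intensity of $\Pi$ has a uniformly bounded density on $[0,\infty)$.

**Two coalitions.** For $S\ne S'$, let $A=S\cap S'$, $j=r-|A|$ and $\xi_A=X_A^\dagger\epsilon_A$. Then $\|\xi_A\|^2$ has the law of $\|\epsilon_A\|^2/\chi^2_{j+1}$. Solving the remaining $j$ equations within $\ker X_A$ gives
$$\xi_S=\xi_A+\frac{D_S}{|G_S|}\,v_S,\qquad D_S=\|\epsilon_{S\setminus A}-X_{S\setminus A}\xi_A\|. \tag{13}$$
Given $X_A$, the variable $G_S$ is standard normal and $v_S$ is uniform on the unit sphere of $\ker X_A$. The six variables $D_S,G_S,v_S,D_{S'},G_{S'},v_{S'}$ are conditionally independent. Also,
$$\mathbb E[D_S^2\mid X_A]=\|\epsilon_{S\setminus A}\|^2+j\|\xi_A\|^2 .$$

For every $j\ge1$, we have $\mathbb P(\|\xi_A\|>a)\le\|\epsilon\|^2/a^2$. On the event $\|\xi_A\|\le\kappa/(2u)$, the conditional probability of $\tau_S\le u$ is at most $2u\,\mathbb E[D_S\mid X_A]/\kappa$. These bounds give
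$$\mathbb P(\tau_S\le u,\ \tau_{S'}\le u)\le n^CM^{-2}.$$
Pairs with $j<cn$ form an exponentially small fraction of all pairs, so their total contribution vanishes.

For $j\ge cn$, the chi-squared lower tail gives $\mathbb P(\|\xi_A\|>n)=o(M^{-2})$, and $\mathbb ED_S^2\le\frac j{j-1}\|\epsilon_S\|^2$. On the event $\|\xi_A\|\le n$, equation (13) and Cauchy–Schwarz bound the joint density of $(\tau_S,\tau_{S'})$ on $[0,u]^2$ by
$$(1+o(1))\frac{\|\epsilon_S\|\,\|\epsilon_{S'}\|}{M^2r}.$$
Consequently,
$$\limsup\mathbb E[Z(Z-1)]\le\mu^2. \tag{14}$$
Moreover, $\mathbb E(v_S^\top v_{S'})^2=1/j$, also conditionally on $(\tau_S,\tau_{S'})$. The same count of pairs shows that, for each fixed $u$, the directions of all $\xi_S$ with $\tau_S\le u$ are asymptotically orthonormal in probability.

**A small perturbation.** Let $g\sim\mathcal N(0,I_r)$ be independent of $X$. For a large constant $h$, set $X'=X+(h/\kappa)\epsilon g^\top$. This multiplies the variance of $X^\top\epsilon$ by $1+O(h^2M^{-2})$ and leaves the orthogonal part unchanged. The laws of $X$ and $X'$ are therefore $o(1)$ apart in total variation.

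Since $X'_S\xi_S=(1+hg^\top\xi_S/\kappa)\,\epsilon_S$, the perturbed points are exactly
$$\tau'_S=\big|\tau_S+h\,g^\top\xi_S/\|\xi_S\|\big|.$$
Let $Z'$ be their count in $B$. By the intensity bound, points with $\tau_S>h^2$ contribute an expected amount that vanishes as $h\to\infty$, uniformly in $n$.

The number of remaining points is tight, and their directions are asymptotically orthonormal. Given $X$, their displacements are thus $o_P(1)$ in total variation from independent $\mathcal N(0,h^2)$ variables. Each lands in $B$ with probability at most $u/h$.

A sum of independent Bernoulli variables is within the largest parameter, in total variation, of the Poisson law with the same mean (Barbour & Hall, 1984). Let $h\to\infty$ slowly. The conditional law of $Z'$ given $X$ is then $o_P(1)$ from $\operatorname{Poisson}(\Theta)$, for some function $\Theta$ of $X$.

The sequence $\Theta$ is tight because $Z$ is. Let $\Theta_\infty$ be a subsequential limit. By (14), $Z$ is uniformly integrable, so $\mathbb E\Theta_\infty=\mu$. Fatou's lemma and (14) give $\mathbb E\Theta_\infty^2\le\mu^2$. Hence $\Theta\to\mu$ in probability, and $Z\Rightarrow\operatorname{Poisson}(\mu)$.

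Convergence of means and avoidance probabilities on all such sets $B$ implies convergence of $\Pi$ to the Poisson process (Kallenberg, 1973).

The perturbation is exponentially small, and $X_{-i}$ and $X_{-i'}$ are well conditioned with high probability. It therefore changes $(e_i,e_{i'})$ by $o_P(1)$. Since the conditional law of $Z'$ has a deterministic limit, $\Pi$ has the same limit after reweighting by any bounded Lipschitz function of $(e_i,e_{i'})$ that is at least one. This is asymptotic independence.

**Returning to Data Shapley.** For $|S|\notin\{0,r\}$, equation (4) gives $\mathbb P(s\le a)\le Cna^2$. With probability tending to one, all these coalitions have $s>2^{-n}$. Also $\mathbb E[s^{-2};s>2^{-n}]\le Cn^2$ and $\mathcal L\le2\|\theta\|^2+2\|\epsilon\|^2/s^2$. These sizes thus contribute $O_P(n^C)=o_P(M)$ to (2).

For $|S|=r$, a union bound in (4) gives $s\ge1/(nM)$ for all $S$, with probability tending to one. Then $\lambda/s^2\le1/n$, so
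$$\mathcal L(S)=\|\xi_S\|^2+O\big((1+\|\xi_S\|^2)/n\big).$$
The intensity bound gives $\mathbb E\sum_{\tau_S>u}\tau_S^{-2}\le C/u$ and $\mathbb P(\min_S\tau_S\le u)\le Cu$. Hence $\sum_S\tau_S^{-2}$ is tight, and (2) becomes
$$\frac{\phi_i}M=\frac2{\pi(1-\alpha)}\sum_{|S|=r}\frac{\alpha-\mathbf 1_{i\in S}}{\tau_S^2}+o_P(1).$$
The same two bounds let us pass to the Poisson limit, jointly for $i$ and $i'$, and also under the reweighting above.

For a Poisson process of rate $a$, the sum $\sum\tau^{-2}$ has Laplace transform $\exp(-a\sqrt{\pi z})$, so it has the law of $\pi a^2/(2G^2)$. Applying this with $a=1-\alpha$ and $a=\alpha$ gives the stated limit.

That limit is negative exactly when $|G_1/G_0|<\sqrt{\alpha/(1-\alpha)}$, which has probability $\frac2\pi\arcsin\sqrt\alpha$. Finally, the limit of $(\phi_i-\phi_{i'})/M$ is a difference of two independent variables with the same continuous law, so it is negative with probability one half. ∎
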